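\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\St}{\mathtt{S}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ERM}{\mathrm{ERM}_{\cF}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ans}{\mathsf{ans}}
\newcommand{\Fit}{\mathsf{Fit}}
\newcommand{\Bag}{\mathsf{Bag}}
\newcommand{\Agn}{\mathsf{Agn}_{\mathsf{CoT}}}
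\newcommand{\poly}{\mathrm{poly}}
\newcommand{\FTM}{\cF_{\mathsf{TM},\St}}
\newcommand{\CoT}[1]{#1^{\mathsf{CoT}\text{-}T}}

\title{Agnostic Learning with Autoregressive Chain of Thought:\\ Errors Need Not Compound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning from chains of thought that need not come from any generator in the base class. Let $\OPT$ be the smallest probability with which one generator fails to reproduce a chain of length $T$. Next-token training can amplify this into a final-answer error of order $T\cdot\OPT$, and minimizing the chain error directly can be NP-hard. We show that, for every base class, an empirical risk minimization oracle for the \emph{next token} suffices to predict binary answers with error $\OPT+\eps$. The number of oracle calls is polylogarithmic in $T$. The sample complexity for a class of VC dimension $d$ is $O((d+\log(1/\delta))/\eps^2)$, which is optimal and does not involve $T$. With $q$ possible answers the error is $(2-2/q)\OPT+\eps$. We prove that this constant is optimal for oracle-efficient learners for every $q$, and that oracle-efficient proper learners cannot avoid compounding. As a consequence, Turing machines can be learned in polynomial time from arbitrarily corrupted computation traces, with answer error at most the corruption rate plus $\eps$ and a sample size linear in the number of states.
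\end{abstract}

\section{Introduction}

Chain-of-Thought (CoT) supervision turns a hard learning problem into many easy ones. \citet{joshi25}, building on \citet{malach24}, made this precise for a time-invariant next-token generator. If a generator consistent with given next-token examples can be found efficiently, then the prompt-to-answer map obtained by iterating it can be learned efficiently from chains. Applied to a class that simulates Turing machines, this gives a tractable learner for all efficient computation. The sample complexity of CoT learning is now known to be independent of the chain length $T$ \citep{hanneke26,li26,altabaa26}.

These results assume that a single generator in the class produces every token of every chain. \citet[Section 7]{joshi25} identify removing this assumption as a major challenge, and ask how misspecified chains should be modeled. The natural expectation is that errors then compound over the $T$ steps. They do so in behavioral cloning \citep{ross10}, and for stochastic autoregressive models there are computational barriers to preventing it \citep{rohatgi25}. Even for the Turing machine class, corrupting a $2/T$ fraction of the chains can make next-token training answer almost every prompt incorrectly.

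We show that the computational benefit of CoT survives misspecification in full. \textbf{If next tokens can be learned agnostically, then binary answers can be learned with error no larger than the fraction of chains that the best generator fails to explain.} Neither the error nor the sample complexity grows with $T$. The learner differs from ordinary next-token training in three ways. Each chain has one unit of training weight, which it moves onto its hardest tokens. Generators trained on random halves of the data vote on each token. Finally, generation stops and returns a default answer as soon as one vote is too close.

Section~\ref{sec:setting} defines the problem. Section~\ref{sec:general} gives the learner for a general base class, together with lower bounds that match both its sample complexity and its approximation factor. Section~\ref{sec:tm} derives agnostic learning of Turing machines. Complete proofs are in the appendices.

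\section{Agnostic Chain-of-Thought Learning}\label{sec:setting}

Let $\Sigma$ be a finite alphabet. A \emph{generator} is a map $f:\Sigma^*\to\Sigma$, and a \emph{base class} $\cF$ is a set of generators. On a prompt $x$, the generator produces the chain $\CoT{f}(x)=z\in\Sigma^T$ given by $z_t=f(xz_1\cdots z_{t-1})$. The \emph{answer} $\ans(z)\in\cY$ is a fixed, efficiently computable function of the last token, and $q=|\cY|\ge2$. The main cases in \citet{joshi25}, namely binary tokens and Turing machines, both have $q=2$.

\paragraph{Learning.} An example is a pair $Z=(x,z)\in\Sigma^*\times\Sigma^T$ drawn from an arbitrary distribution $\cD$. Its $t$-th \emph{context} is $u_t=xz_1\cdots z_{t-1}$. Define
\[
\err_\cD(h)=\P_{(x,z)\sim\cD}\big(h(x)\ne\ans(z)\big),
\qquad
\OPT=\inf_{f\in\cF}\ \P_{(x,z)\sim\cD}\big(\CoT{f}(x)\ne z\big).
\]
We call the first probability the \emph{answer error} of $h$ and the second the \emph{chain error} of $f$. For instance, if an adversary replaces an $\eta$ fraction of a realizable distribution by arbitrary examples, then $\OPT\le\eta$.

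\begin{definition}[Agnostic CoT Learnability]\label{def:agn}
The class $\cF$ is \underline{agnostically $\mathsf{CoT}$-learnable} at length $T$, with factor $\alpha$ and sample complexity $m(\eps,\delta)$, if some learning rule has the following property. For every $\cD$ and all $\eps,\delta\in(0,1)$, given $m(\eps,\delta)$ independent examples from $\cD$, it returns with probability at least $1-\delta$ a predictor $h:\Sigma^*\to\cY$ with $\err_\cD(h)\le\alpha\cdot\OPT+\eps$.
\end{definition}

The case $\OPT=0$ is realizable CoT learning. One might prefer to compete with the best \emph{answer} error in the class. The intermediate tokens could then be pure noise, so that goal contains end-to-end learning, which is cryptographically hard \citep[Section 4]{joshi25}. Theorem~\ref{thm:lower} gives a sharper justification for our benchmark: an answer error of $\OPT$ can be unavoidable even when some generator answers every prompt correctly.

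\paragraph{Complexity of the Base Class.} Let $d\ge1$ be an upper bound on the VC dimension of the next-token loss class $\{(u,a)\mapsto\ind[f(u)\ne a]:f\in\cF\}$. For binary $\Sigma$ this dimension is $\mathrm{VCdim}(\cF)$, and it is always at most $\log_2|\cF|$. In place of the consistency oracle used in the realizable case, we use its agnostic counterpart.

\begin{tcolorbox}
$\ERM$: given pairs $(u_i,a_i)\in\Sigma^*\times\Sigma$ and rational weights $w_i\ge0$, return some $f\in\cF$ that minimizes $\sum_iw_i\ind[f(u_i)\ne a_i]$.
\end{tcolorbox}
\noindent Ties are broken by an arbitrary deterministic rule. The oracle sees individual tokens and knows nothing about chains.

\section{Statistical and Computational Complexity for a General Base Class}\label{sec:general}

Table~\ref{tab:main} summarizes this section. The proofs are in Appendix~\ref{app:general}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
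\hline
Goal & Achieved (Theorem~\ref{thm:main}) & Lower bound (Theorem~\ref{thm:lower})\\
\hline\hline
Binary answer & $\OPT$ & $\OPT$\\
One of $q$ answers & $(2-2/q)\,\OPT$ & $(2-2/q)\,\OPT$\\
Entire chain & $2\,\OPT$ & $2\,\OPT$\\
\hline
Binary answer, proper learner & --- & $1-(1-\OPT)^{T-1}$\\
\hline
\end{tabular}
\caption{Worst-case error of oracle-efficient learners for $\OPT\le1/2$, omitting $\eps$ and terms that vanish as the instances grow. The upper bounds use $O((d+\log(1/\delta))/\eps^2)$ examples.}
\label{tab:main}
\end{table}

\subsection{Learning Rule and Guarantees}

An \emph{ensemble} $p$ is a finitely supported distribution over generators. Its vote for token $a$ in context $u$ is $p(a\mid u)=\P_{f\sim p}(f(u)=a)$. The \emph{plurality generator} of $p$ outputs the token with the largest vote, breaking ties in a fixed order. Let $\hat z(x)$ be its chain on $x$, and let
\[
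c(x)=\min_{t\le T}\ p\big(\hat z_t\mid x\hat z_1\cdots\hat z_{t-1}\big)
\]
be the smallest winning vote along that chain. For a threshold $\lambda\in[1/2,1]$ and a default answer $y_0\in\cY$, define
\[
h_{p,\lambda,y_0}(x)=\begin{cases}\ans(\hat z(x))&\text{if }c(x)>\lambda,\\ y_0&\text{otherwise.}\end{cases}
\]
This predictor is still time-invariant: it is the plurality generator with one additional absorbing token for giving up.

The learning rule has parameters
\[
\gamma=\frac1{\lceil10/\eps\rceil},\quad
R=\Big\lceil\frac{4\ln(2T)}{\gamma^2}\Big\rceil,\quad
B=\Big\lceil\frac{2\ln(4T/\delta)}{\gamma^2}\Big\rceil,\quad
K=\Big\lceil\frac{C\,(d+\ln(4/\delta))}{\gamma^2}\Big\rceil,
\]
where $C$ is a sufficiently large absolute constant.

\begin{tcolorbox}
\textbf{Subroutine $\Fit(S)$.} Sort the sample $S$ in a fixed order. For $r=1,\dots,R$, give the pair $(u_t,z_t)$ of each example $Z\in S$ the weight
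\begin{equation}\label{eq:weights}
w_r(t\mid Z)\ \propto\ (1+\gamma)^{|\{j<r\,:\,f_j(u_t)\ne z_t\}|},
\qquad \sum_{t=1}^Tw_r(t\mid Z)=1,
\end{equation}
and let $f_r$ be the output of $\ERM$. Return the uniform ensemble on $f_1,\dots,f_R$.

\medskip
\textbf{Rule $\Agn$.} Draw examples $Z_1,\dots,Z_{2K}$.
\begin{enumerate}
\item Repeat $B$ times independently: choose $k\in[K]$ uniformly, choose a uniform $k$-subset $I\subseteq[2k-1]$, and draw one generator from $\Fit((Z_i)_{i\in I})$. Let $\hat p$ be the uniform ensemble on these $B$ generators.
\item Return the predictor $h_{\hat p,\lambda,y_0}$ with the fewest mistakes on $K$ fresh examples.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}[Errors Need Not Compound]\label{thm:main}
For every base class $\cF$, length $T$ and distribution $\cD$, the rule $\Agn$ uses
\[
O\Big(\frac{d+\log(1/\delta)}{\eps^2}\Big)\ \text{examples}
\qquad\text{and}\qquad
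O\Big(\frac{\log(2T)\log(2T/\delta)}{\eps^4}\Big)\ \text{calls to }\ERM.
\]
With probability at least $1-\delta$, its output $h$ satisfies
\[
\err_\cD(h)\le\Big(2-\frac2q\Big)\OPT+\eps,
\]
and the plurality generator of $\hat p$ has chain error at most $2\,\OPT+\eps$. In particular, $\err_\cD(h)\le\OPT+\eps$ for binary answers. Apart from oracle calls and polynomially many evaluations of the returned generators, the rule runs in polynomial time.
\end{theorem}

The sample complexity is optimal for every $T$. To see this, take binary generators that apply a concept from a class of VC dimension $d$ to prompts of length $n$, and copy the last token on longer strings. On chains of the form $yy\cdots y$, Definition~\ref{def:agn} with factor $1$ is ordinary agnostic learning. That problem requires $\Omega((d+\log(1/\delta))/\eps^2)$ examples \citep[Theorem 6.8]{ssbd14}.

Exact minimization is not essential for the computational conclusion. At a polynomial cost in samples, any next-token learner can replace the oracle, even an improper or approximate one. For a distribution $Q$ on $\Sigma^*\times\Sigma$, write $\err_Q(f)=\P_{(u,a)\sim Q}(f(u)\ne a)$.

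\begin{theorem}[Equivalence with Next-Token Learning]\label{thm:equiv}
Let $\rho:[0,1]\to[0,\infty)$ be nondecreasing. Suppose that for every $Q$, given $m_0(\gamma,\delta)$ samples, a learner $A$ returns with probability at least $1-\delta$ a generator of error at most $\rho(\inf_{f\in\cF}\err_Q(f))+\gamma$. Then a polynomial-time reduction, using $R$ calls to $A$ and $R\,m_0(\gamma,\delta/(2R))+O(\eps^{-2}\log(2/\delta))$ examples, returns with probability at least $1-\delta$ a predictor $h$ with
\[
\err_\cD(h)\le(2-2/q)\,\rho(\OPT)+\eps .
\]
In particular, let $\Sigma=\cY=\{0,1\}$, with the last token as the answer. A family of base classes is agnostically $\mathsf{CoT}$-learnable with factor $1$ in polynomial time, for all $T$, if and only if it is agnostically PAC-learnable in polynomial time.
\end{theorem}

Here polynomial means polynomial in the prompt length, the size parameter of the family, $T$, $1/\eps$ and $1/\delta$. Hypotheses must be evaluable in polynomial time.

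\subsection{Proof Sketch of Theorem~\ref{thm:main}}

All three steps concern the \emph{weakest-link loss}
\begin{equation}\label{eq:loss}
\ell(p,Z)=\max_{t\le T}\big(1-p(z_t\mid u_t)\big),
\qquad L_\cD(p)=\E_{Z\sim\cD}\,\ell(p,Z).
\end{equation}
It is convex in $p$. When $p$ is a single generator, $L_\cD(p)$ is its chain error.

\paragraph{Optimization.} Minimizing this loss is a zero-sum game in which each example picks a token and the learner picks a generator. The learner's best response is a call to $\ERM$, so multiplicative weights solves the game. This step is the algorithm of \citet{feige15} for adversarially perturbed inputs, with the tokens of a chain in place of the perturbations.

\paragraph{Generalization.} A uniform convergence argument would have to account for all the ways of picking a worst token in each chain. A leave-one-out argument for the bagged ensemble needs only one way. Fix the sample, and for each example fix the token that is worst when that example is left out. These tokens do not depend on the random half used for training. They form a single next-token data set, on which training and held-out errors differ by $O(\sqrt{d/k})$ on average.

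\paragraph{Decoding.} Plurality voting alone loses a factor of two, because a vote that is lost narrowly costs about $1/2$ in \eqref{eq:loss} and ruins the chain. But a narrow vote is visible at test time. Up to and including its first mistake, the plurality generator sees the same contexts as the data chain. At that mistake its winning vote is at most $\ell(p,Z)$. Giving up at a random threshold and then guessing removes the factor of two exactly when $q=2$.

\subsection{Optimality of the Approximation Factor}

With unlimited computation, minimizing the empirical chain error gives factor $1$ for every $q$. We now show that $2-2/q$ is exactly the price of working through next-token optimization.

An \emph{oracle learner} knows an index set for the class $\cF=\{f_\theta\}$. It may draw examples, call $\ERM$ (which returns an index), and evaluate $f_\theta(u)$ for any $\theta$ and $u$. Its predictor may make further calls on the test prompt. It has \emph{budget} $M$ if the total number of examples, calls and evaluations is at most $M$. Its other computation and the sizes of its queries are unrestricted. It is \emph{proper} if it returns an index $\theta$ and predicts by running $f_\theta$.

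\begin{theorem}\label{thm:lower}
Fix $T\ge3$, $q\ge2$ and $\eta\in(0,1/2]$, and let $n\to\infty$. In each part, the class satisfies $\log_2|\cF|\le nT$ and the learner has budget $2^{n/3}$.
\begin{enumerate}
\item[(a)] Let $\pi=\lceil2^{T-2}/q\rceil/2^{T-2}\le1/q+2^{2-T}$. For every oracle learner there are $\cF$ and $\cD$, with $q$ answers, such that $\OPT\le\eta$, some $f\in\cF$ has answer error zero, and the learner's expected answer error is at least $2(1-\pi)\eta-o(1)$. For learners that predict the entire chain, the corresponding bound is $2(1-2^{1-T})\eta-o(1)$.
\item[(b)] For every proper oracle learner there are a binary class $\cF$ and a distribution $\cD$ such that $\OPT\le\eta+o(1)$ and the learner's expected answer error is at least $1-(1-\eta)^{T-1}-o(1)$.
\end{enumerate}
\end{theorem}

For $q=2$ we have $\pi=1/2$, so part (a) matches Theorem~\ref{thm:main} already at $T=3$. Part (b) gives an error of about $(T-1)\eta$ when $\eta T$ is small. Thus no way of reweighting the data avoids compounding if the output must be a single member of $\cF$. In the realizable case, by contrast, one proper oracle call suffices \citep[Section 3]{joshi25}.

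\section{Agnostic Learning of Turing Machines}\label{sec:tm}

We recall the universal class of \citet[Section 6]{joshi25}. A token in $\Sigma=[\St]\times\{0,1,\square\}\times\{-1,0,1\}$ records a new state, a written symbol and a head move. The machine starts in state $1$, on the blank cell just right of its input. A fixed polynomial-time map $\varphi$, which attention can implement, sends a context to the current state and scanned symbol in $\cE=[\St]\times\{0,1,\square\}$. With $\cV=[\St]\times\{0,1\}\times\{-1,0,1\}$, the class is
\[
\FTM=\{f_\tau=\tau\circ\varphi\ \mid\ \tau:\cE\to\cV\}.
\]
Prompts are encodings of binary inputs, and the chain of $f_\tau$ lists the first $T$ steps of the machine with transition table $\tau$. The answer is the last symbol written. In a malformed chain we read a final blank as $0$, so $q=2$.

Both of the obvious agnostic rules fail on this class.

\begin{proposition}\label{prop:naive}
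(a) For $\St\ge2$ and $T\ge4$ there is a distribution with $\OPT\le2/T$ on which every minimizer in $\FTM$ of the average next-token error has answer error $1-2/T$.

(b) Minimizing the empirical chain error over $\FTM$, with $\St$ part of the input, is NP-hard even within a factor of $1.3$.
\end{proposition}

Next-token minimization, however, amounts to counting, so Theorem~\ref{thm:main} applies.

\begin{theorem}[Agnostic Universality]\label{thm:tm}
Let $\cD$ be any distribution over inputs of length at most $n$ paired with arbitrary chains in $\Sigma^T$. From $O((\St+\log(1/\delta))/\eps^2)$ examples and in time $\poly(n,\St,T,1/\eps,\log(1/\delta))$, one can find a Turing machine with $\St+1$ states whose output after $T$ steps has answer error at most $\OPT+\eps$, with probability at least $1-\delta$. Here $\OPT$ is the least chain error of an $\St$-state machine.
\end{theorem}

The class $\FTM$ therefore meets all three universality requirements of \citet[Section 5]{joshi25} without realizability. It expresses time-bounded computation, its sample complexity depends only on program size, and it is tractable. Linear thresholds can also simulate efficient computation \citep{magen26}, but learning them agnostically is hard already at $T=1$ under an assumption on random XOR formulas \citep{daniely16}. Tolerance to misspecification is thus a reason to prefer the attention-based class.

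The structure of $\FTM$ also lets us go below the factor $2$ that Theorem~\ref{thm:lower} imposes on general reductions.

\begin{theorem}[Predicting the Entire Computation]\label{thm:chain}
In the setting of Theorem~\ref{thm:tm}, let $k\ge1$ be an integer. From $(2\St)^{O(k)}\eps^{-2}\log(2/(\eps\delta))$ examples, and in time polynomial in this number, $n$ and $T$, one can find a randomized chain predictor that is evaluable within the same time bound. With probability at least $1-\delta$ over the examples, its chain error is at most $(1+1/k)\,\OPT+\eps$.
\end{theorem}

This is at most $\OPT+1/k+\eps$, so the guarantee is informative even when most chains are corrupted. For $k=4$ the factor is already below the one that Proposition~\ref{prop:naive}(b) shows to be NP-hard for a single transition table. The proofs are in Appendix~\ref{app:tm}.

\section{Discussion and Future Directions}

Our results suggest an answer to the modeling question of \citet{joshi25}. The probability that a whole chain is misspecified is, in the worst case, exactly the binary answer error that a reduction to next-token learning can guarantee. Attaining it takes no more examples than agnostic learning of a single token. The lower bounds are unconditional but concern oracle learners, and particular classes can do better, as Theorem~\ref{thm:chain} shows.

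\paragraph{Relationship to Work on CoT Learning.} In the realizable case, \citet{hanneke26} removed the dependence on $T$, \citet{li26} obtained the optimal rate, and \citet{altabaa26} gave an optimal learner based on bagging \citep{breiman96,larsen23}. The last of these is the closest precedent for our statistical step. Agnostic bounds for minimizing the chain error directly appear in \citet{altabaa25}; by Proposition~\ref{prop:naive}, that rule can be intractable even when $\ERM$ is easy. \citet{joshi26} prove that chains from several correct sources can be hard to learn from, for a class with a tractable consistency oracle. Theorem~\ref{thm:lower}(a) is similar in spirit and holds against the stronger oracle $\ERM$.

\paragraph{Relationship to Robust Learning.} The subroutine $\Fit$ adapts \citet{feige15}, and \citet{ahmadi24} use a majority vote to obtain factor $2$ in that setting. Their sample bounds depend on the number of perturbations, which corresponds to our $T$. What we add is the decoding rule with factor $2-2/q$, the optimal agnostic rate without $T$, and the matching lower bounds. Giving up below a confidence threshold goes back to \citet{chow70}. Our passage from leave-one-out to high-probability bounds follows \citet{adenali23}. Theorem~\ref{thm:chain} uses the relaxation of \citet{sherali90} as an improper hypothesis class, much as \citet{christiano14} uses semidefinite relaxations.

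\paragraph{Relationship to Behavioral Cloning.} \citet{foster24} give horizon-free guarantees for well-specified imitation learning. Under misspecification, \citet{rohatgi25} show that next-token objectives lose a factor linear in the horizon, and prove computational lower bounds for stochastic linear models. Our results are compatible with theirs: our learner couples the tokens of a chain, is improper, and assumes an oracle for the 0-1 loss. Our bound on the chain error uses only that an example is a list of $T$ context--token pairs, so it also applies to state--action trajectories in a stochastic environment. The plurality policy agrees with an entire expert trajectory except with probability $2\,\OPT+\eps$. Coupling the environment's randomness then bounds the total variation distance between the two trajectory laws by the same quantity, with no interaction with the expert.

\paragraph{Further Open Questions.} Can one oracle-efficient rule interpolate optimally between our $1/\eps^2$ rate and the realizable $1/\eps$ rate? How must the exponent in Theorem~\ref{thm:chain} grow with $k$? Is there an analogue of Theorem~\ref{thm:main} for stochastic generators?

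\begin{thebibliography}{99}\small
\bibitem[Aden-Ali et~al.(2023)]{adenali23} I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy. Optimal PAC bounds without uniform convergence. \emph{FOCS}, 2023.
\bibitem[Ahmadi et~al.(2024)]{ahmadi24} S.~Ahmadi, A.~Blum, O.~Montasser, and K.~Stangl. Agnostic multi-robust learning using ERM. \emph{AISTATS}, 2024.
\bibitem[Altabaa et~al.(2025)]{altabaa25} A.~Altabaa, O.~Montasser, and J.~Lafferty. CoT information: Improved sample complexity under chain-of-thought supervision. \emph{NeurIPS}, 2025.
\bibitem[Altabaa et~al.(2026)]{altabaa26} A.~Altabaa, J.~Lafferty, and O.~Montasser. Optimal autoregressive chain-of-thought learning via bagging. arXiv:2611.21597, 2026.
\bibitem[Boucheron et~al.(2005)]{bbl05} S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: A survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 2005.
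\bibitem[Breiman(1996)]{breiman96} L.~Breiman. Bagging predictors. \emph{Machine Learning}, 24, 1996.
\bibitem[Chow(1970)]{chow70} C.~K. Chow. On optimum recognition error and reject tradeoff. \emph{IEEE Transactions on Information Theory}, 16, 1970.
\bibitem[Christiano(2014)]{christiano14} P.~Christiano. Online local learning via semidefinite programming. \emph{STOC}, 2014.
\bibitem[Daniely(2016)]{daniely16} A.~Daniely. Complexity theoretic limitations on learning halfspaces. \emph{STOC}, 2016.
\bibitem[Dinur and Safra(2005)]{dinur05} I.~Dinur and S.~Safra. On the hardness of approximating minimum vertex cover. \emph{Annals of Mathematics}, 162, 2005.
\bibitem[Feige et~al.(2015)]{feige15} U.~Feige, Y.~Mansour, and R.~Schapire. Learning and inference in the presence of corrupted inputs. \emph{COLT}, 2015.
\bibitem[Foster et~al.(2024)]{foster24} D.~Foster, A.~Block, and D.~Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. \emph{NeurIPS}, 2024.
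\bibitem[Hanneke et~al.(2026)]{hanneke26} S.~Hanneke, I.~Mehalel, and S.~Moran. Sample complexity of autoregressive reasoning: Chain-of-thought vs.\ end-to-end. arXiv:2604.12013, 2026.
\bibitem[Joshi et~al.(2025)]{joshi25} N.~Joshi, G.~Vardi, A.~Block, S.~Goel, Z.~Li, T.~Misiakiewicz, and N.~Srebro. A theory of learning with autoregressive chain of thought. \emph{COLT}, 2025. arXiv:2503.07932.
\bibitem[Joshi et~al.(2026)]{joshi26} N.~Joshi, R.~Magen, N.~Srebro, N.~Tsilivis, and G.~Vardi. Learning to think from multiple thinkers. arXiv:2604.24737, 2026.
\bibitem[Larsen(2023)]{larsen23} K.~G. Larsen. Bagging is an optimal PAC learner. \emph{COLT}, 2023.
\bibitem[Li(2026)]{li26} Z.~Li. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423, 2026.
\bibitem[Magen et~al.(2026)]{magen26} R.~Magen, N.~Joshi, and G.~Vardi. The surprising expressivity of a single neuron with autoregressive chain-of-thought. arXiv:2610.17283, 2026.
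\bibitem[Malach(2024)]{malach24} E.~Malach. Auto-regressive next-token predictors are universal learners. \emph{ICML}, 2024.
\bibitem[Rohatgi et~al.(2025)]{rohatgi25} D.~Rohatgi, A.~Block, A.~Huang, A.~Krishnamurthy, and D.~Foster. Computational-statistical tradeoffs at the next-token prediction barrier. \emph{COLT}, 2025.
\bibitem[Ross and Bagnell(2010)]{ross10} S.~Ross and D.~Bagnell. Efficient reductions for imitation learning. \emph{AISTATS}, 2010.
\bibitem[Shalev-Shwartz and Ben-David(2014)]{ssbd14} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem[Sherali and Adams(1990)]{sherali90} H.~Sherali and W.~Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM Journal on Discrete Mathematics}, 3, 1990.
\end{thebibliography}

\appendix

\section{Technical Preliminaries}

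Besides the inequalities of Hoeffding and McDiarmid, we use the following standard facts. For the first two, see \citet[Section 3]{bbl05}.
\begin{enumerate}
\item[(F1)] There is an absolute constant $C_0$ such that, if $A\subseteq\{0,1\}^k$ has VC dimension at most $d$ and $\sigma_1,\dots,\sigma_k$ are independent uniform signs, then $\E\max_{a\in A}\frac1k\sum_j\sigma_ja_j\le C_0\sqrt{d/k}$.
\item[(F2)] For a binary class of VC dimension at most $d$, a sample of size $O((d+\log(1/\delta))/\gamma^2)$ estimates all means to within $\gamma$, with probability at least $1-\delta$.
\item[(F3)] (Azuma--Hoeffding.) Let $\Delta_1,\dots,\Delta_K\in[-1,1]$ be adapted to a filtration. In either given direction, $\sum_k\Delta_k$ deviates from the sum of the conditional expectations given the past by more than $\sqrt{2K\ln(1/\delta)}$ with probability at most $\delta$.
\item[(F4)] If each of $X_1,\dots,X_T$ is an average of $B$ independent $[0,1]$-valued variables, then $\E\max_t(X_t-\E X_t)\le\sqrt{\ln T/(2B)}$.
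\end{enumerate}
For a sample $S$, we write $L_S$ for the loss \eqref{eq:loss} under its empirical distribution, $S_I$ for the subsample indexed by $I$, and $S^{-i}$ for $S$ without its $i$-th example.

\section{Proofs from Section~\ref{sec:general}}\label{app:general}

\subsection{Decoding}

\begin{lemma}\label{lem:decode}
Fix an ensemble $p$ and an example $Z=(x,z)$. Then $\ind[\hat z(x)\ne z]\le2\ell(p,Z)$. Moreover, if $\lambda\in[1/2,1]$ and $y_0\in\cY$ are independent and uniform, then
\[
\P_{\lambda,y_0}\big(h_{p,\lambda,y_0}(x)\ne\ans(z)\big)\le(2-2/q)\,\ell(p,Z).
\]
\end{lemma}

\begin{proof}
Write $\ell=\ell(p,Z)$, $c=c(x)$ and $\hat z=\hat z(x)$. The probability that $c>\lambda$ is $\kappa=\max\{2c-1,0\}$. We claim that
\begin{equation}\label{eq:chow}
\kappa\,\ind[\hat z\ne z]+\tfrac12(1-\kappa)\le\ell .
\end{equation}
If $\hat z=z$, then $c=1-\ell$, and the left side equals $\min\{\ell,1/2\}$.

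Otherwise let $t$ be the first position at which the chains differ. They share the context $u_t$, and
\[
p(\hat z_t\mid u_t)\ge p(z_t\mid u_t)\ge1-\ell,
\qquad p(\hat z_t\mid u_t)+p(z_t\mid u_t)\le1 .
\]
Hence $\ell\ge1/2$, which proves the first statement. Also $c\le p(\hat z_t\mid u_t)\le\ell$. The left side of \eqref{eq:chow} is now $(1+\kappa)/2=\max\{c,1/2\}\le\ell$, proving the claim.

The probability of a wrong answer is at most $\kappa\ind[\hat z\ne z]+(1-\kappa)(1-1/q)$. Since $2-2/q\ge1$, this is at most $2-2/q$ times the left side of \eqref{eq:chow}.
\end{proof}

\begin{lemma}\label{lem:validate}
Fix $p$, and choose $(\lambda,y_0)$ to minimize the number of wrong answers on $O(\gamma^{-2}\log(4/\delta))$ fresh examples. With probability at least $1-\delta/4$,
\[
\err_\cD(h_{p,\lambda,y_0})\le(2-2/q)L_\cD(p)+2\gamma .
\]
\end{lemma}

\begin{proof}
Averaging Lemma~\ref{lem:decode} over $Z$ shows that some fixed pair has error at most $(2-2/q)L_\cD(p)$. On $N$ examples, the threshold determines one of at most $N+1$ sets on which the predictor gives up. The default answer determines one of at most $N+1$ sets on which it is correct. So there are at most $(N+1)^2$ mistake patterns, and the loss class has VC dimension at most $5$. Apply (F2). Enumerating these patterns also finds the minimizer efficiently.
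\end{proof}

\subsection{Optimization}

The next lemma is the usual analysis of multiplicative weights, applied to each example separately.

\begin{lemma}\label{lem:mw}
Let $\cD$ be any distribution over examples and let $f_1,\dots,f_R$ be any generators. Let $Q_r$ be the law of $(u_t,z_t)$ when $Z\sim\cD$ and $t\sim w_r(\cdot\mid Z)$, with $w_r$ as in \eqref{eq:weights}.
\begin{enumerate}
\item[(i)] The uniform ensemble $p$ on $f_1,\dots,f_R$ satisfies $L_\cD(p)\le\frac1R\sum_r\err_{Q_r}(f_r)+\gamma$.
\item[(ii)] Every generator $f$ satisfies $\err_{Q_r}(f)\le L_\cD(f)$.
\end{enumerate}
Consequently, $L_S(\Fit(S))\le L_S(f)+\gamma$ for every sample $S$ and every $f\in\cF$.
\end{lemma}

\begin{proof}
Fix $Z$. Put $e_{r,t}=\ind[f_r(u_t)\ne z_t]$, $\beta=\ln(1+\gamma)\in[\gamma/2,\gamma]$, and $W_r=\sum_t\exp(\beta\sum_{j\le r}e_{j,t})$. Hoeffding's lemma gives
\[
\ln(W_r/W_{r-1})\le\beta\sum_tw_r(t\mid Z)e_{r,t}+\beta^2/8 .
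\]
We have $W_0=T$ and $W_R\ge\exp(\beta R\,\ell(p,Z))$. Summing over $r$ therefore yields
\[
\ell(p,Z)\le\frac1R\sum_{r,t}w_r(t\mid Z)e_{r,t}+\frac{\ln T}{\beta R}+\frac\beta8 .
\]
The last two terms total at most $\gamma/2+\gamma/8$. Taking expectations proves (i). Part (ii) holds because a weighted average over $t$ is at most the maximum over $t$. For the last statement, let $\cD$ be the empirical distribution of $S$. In $\Fit$, the generator $f_r$ then minimizes $\err_{Q_r}$ over $\cF$.
\end{proof}

\subsection{Generalization}

For a sample $S$ of size $2k-1$, let $\Bag(S)$ be the average of the ensembles $\Fit(S_I)$ over all $k$-subsets $I$. Both $\Fit$ and $\Bag$ are deterministic and do not depend on the order of their input.

\begin{lemma}[Leave-One-Out Bound]\label{lem:loo}
For every sample $S=(Z_1,\dots,Z_{2k})$ and every $f_*\in\cF$,
\[
\frac1{2k}\sum_{i=1}^{2k}\ell\big(\Bag(S^{-i}),Z_i\big)\le L_S(f_*)+\gamma+2C_0\sqrt{d/k}.
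\]
\end{lemma}

\begin{proof}
For each $i$, fix a position $t_i$ that attains the maximum in $\ell(\Bag(S^{-i}),Z_i)$. For an ensemble $p$, let
\[
a_i(p)=1-p(z_{i,t_i}\mid u_{i,t_i}).
\]
The functions $a_i$ are determined by $S$. Each is affine in $p$ and satisfies $a_i(p)\le\ell(p,Z_i)$.

Draw a uniform $k$-subset $I\subseteq[2k]$, and then a uniform $i\notin I$. The index $i$ is uniform on $[2k]$, and given $i$, the set $I$ is a uniform $k$-subset of the other indices. Since $a_i$ is affine, the left side of the lemma equals
\[
\E_I\Big[\frac1k\sum_{i\notin I}a_i(\Fit(S_I))\Big].
\]
The ensemble $\Fit(S_I)$ is supported on $\cF$, so this is at most
\begin{equation}\label{eq:split}
\E_I\Big[\frac1k\sum_{i\in I}a_i(\Fit(S_I))\Big]
+\E_I\max_{f\in\cF}\frac1k\Big(\sum_{i\notin I}a_i(f)-\sum_{i\in I}a_i(f)\Big).
\end{equation}
By Lemma~\ref{lem:mw}, the first term is at most
\[
\E_IL_{S_I}(\Fit(S_I))\le\E_IL_{S_I}(f_*)+\gamma=L_S(f_*)+\gamma .
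\]

For the second term, generate $I$ by splitting $[2k]$ uniformly into pairs $(i_j,i_j')$ and letting an independent sign $\sigma_j$ select one member of each pair. Given the pairs, the term becomes
\[
\E_\sigma\max_{f\in\cF}\frac1k\sum_{j=1}^k\sigma_j\big(a_{i_j}(f)-a_{i'_j}(f)\big).
\]
The vectors $(a_i(f))_i$ are restrictions of the next-token loss class to $2k$ fixed context--token pairs, so they have VC dimension at most $d$. Two applications of (F1) bound the second term of \eqref{eq:split} by $2C_0\sqrt{d/k}$.
\end{proof}

\begin{lemma}\label{lem:hp}
Let $Z_1,\dots,Z_{2K}$ be independent examples from $\cD$. Put $p_k=\Bag(Z_1,\dots,Z_{2k-1})$ and $\bar p=\frac1K\sum_{k=1}^Kp_k$. For each fixed $f_*\in\cF$, with probability at least $1-\delta/2$,
\[
L_\cD(\bar p)\le L_\cD(f_*)+\gamma+4C_0\sqrt{d/K}+2\sqrt{2\ln(4/\delta)/K}.
\]
\end{lemma}

\begin{proof}
We use a forward and a backward martingale, as in \citet{adenali23}. Let $\Delta_k=\ell(p_k,Z_{2k})-\ell(f_*,Z_{2k})\in[-1,1]$ and $\xi=\sqrt{2K\ln(4/\delta)}$.

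The examples $Z_1,\dots,Z_{2k-1}$ determine $\Delta_1,\dots,\Delta_{k-1}$. Given them, $\Delta_k$ has mean $L_\cD(p_k)-L_\cD(f_*)$. By (F3), with probability at least $1-\delta/4$,
\[
\sum_k\big(L_\cD(p_k)-L_\cD(f_*)\big)\le\sum_k\Delta_k+\xi .
\]

Now let $\cG_k$ be the $\sigma$-field generated by the unordered multiset $\{Z_1,\dots,Z_{2k}\}$ and the ordered sequence $Z_{2k+1},\dots,Z_{2K}$. Then $\cG_K\subseteq\dots\subseteq\cG_0$. Since $\Bag$ is symmetric, $\Delta_k$ is $\cG_{k-1}$-measurable. Given $\cG_k$, the example $Z_{2k}$ is a uniform member of the multiset, so Lemma~\ref{lem:loo} gives $\E[\Delta_k\mid\cG_k]\le\gamma+2C_0\sqrt{d/k}$. Apply (F3) to $\Delta_K,\dots,\Delta_1$ and use $\sum_{k\le K}k^{-1/2}\le2\sqrt K$. With probability at least $1-\delta/4$,
\[
\sum_k\Delta_k\le K\gamma+4C_0\sqrt{dK}+\xi .
\]
Combine the two bounds, divide by $K$, and use the convexity of $L_\cD$.
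\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:equiv}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $f_*\in\cF$ with $L_\cD(f_*)\le\OPT+\gamma$. By Lemma~\ref{lem:hp} and the choice of $K$, we have $L_\cD(\bar p)\le\OPT+3\gamma$ with probability at least $1-\delta/2$.

Condition on the sample. The $B$ generators chosen in step 1 are independent draws from $\bar p$. For every example $Z$, (F4) gives
\[
\E\,\ell(\hat p,Z)\le\ell(\bar p,Z)+\sqrt{\ln T/(2B)}\le\ell(\bar p,Z)+\gamma/2 .
\]
Hence $\E L_\cD(\hat p)\le L_\cD(\bar p)+\gamma/2$. Replacing one generator changes $L_\cD(\hat p)$ by at most $1/B$. By McDiarmid's inequality, $L_\cD(\hat p)\le L_\cD(\bar p)+\gamma$ with probability at least $1-\delta/4$.

On these two events, $L_\cD(\hat p)\le\OPT+4\gamma$. Lemma~\ref{lem:decode} bounds the chain error of the plurality generator by $2\,\OPT+8\gamma$. Outside a further event of probability $\delta/4$, Lemma~\ref{lem:validate} gives
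\[
\err_\cD(h)\le(2-2/q)(\OPT+4\gamma)+2\gamma\le(2-2/q)\OPT+10\gamma .
\]
Finally $10\gamma\le\eps$, and the rule uses $3K$ examples and $BR$ oracle calls. The weights \eqref{eq:weights} are rationals of polynomial bit length.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
We apply Lemma~\ref{lem:mw} to $\cD$ itself. Given $f_1,\dots,f_{r-1}$, a fresh example yields an independent sample from $Q_r$: compute its weights \eqref{eq:weights} and draw one position. Let $f_r$ be the output of $A$ on $m_0(\gamma,\delta/(2R))$ such samples. Part (ii) of the lemma gives $\inf_{f\in\cF}\err_{Q_r}(f)\le\OPT$. So, with probability at least $1-\delta/2$, every round has $\err_{Q_r}(f_r)\le\rho(\OPT)+\gamma$. Part (i) then gives $L_\cD(p)\le\rho(\OPT)+2\gamma$, and Lemma~\ref{lem:validate} completes the reduction.

For the equivalence, one direction is the case $\rho(\eta)=\eta$, and the other is the case $T=1$ of Definition~\ref{def:agn}.
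\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We hide a good generator whose individual steps look like those of every other generator. It is distinguished only by the fact that its mistakes at different steps fall on the same chains.

\paragraph{Description of the Class.} Let $J=T-1$, $N=2^n$ and $M=\lfloor2^{n/3}\rfloor$. Let $\Sigma=\cY=\{0,\dots,q-1\}$, with the last token as the answer. Take functions $g_{t,j}:\{0,1\}^n\to\{0,1\}$ for $t\in[J]$ and $j\in[N]$, and a map $\psi:\{0,1\}^J\to\Sigma$. For $\theta\in[N]^J$, $x\in\{0,1\}^n$ and a binary string $v$, set
\[
f_\theta(xv)=\begin{cases}g_{t,\theta_t}(x)&\text{if }|v|=t-1\text{ for some }t\in[J],\\ \psi(v)&\text{if }|v|=J.\end{cases}
\]
On all other strings, $f_\theta$ outputs $0$. Then $\log_2|\cF|\le nT$. A weighted next-token error is a constant plus a sum of $J$ terms, the $t$-th of which depends only on $g_{t,\theta_t}$. We let the oracle return the smallest optimal index in each coordinate.

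The class will be random. Choose $\theta^*\in[N]^J$ uniformly. Independently choose functions $g^*_1,\dots,g^*_J$, the $M$ training examples and the test example, from a joint law specified below. Set $g_{t,\theta^*_t}=g^*_t$, and draw all other $g_{t,j}$ independently from a law $\nu$. We will arrange that
\begin{equation}\label{eq:hidden}
\text{for each single $t$, the function $g^*_t$ has law $\nu$ and is independent of the examples.}
\end{equation}

In the \emph{blind run} of a learner, the index $\theta^*_t$ is disabled in every coordinate $t$. That is, the oracle ignores it, and evaluations that need $g^*_t$ return $0$. The blind run uses the same examples and coins as the real run. We say that a run \emph{touches} an index in coordinate $t$ if that index is the $t$-th coordinate of an oracle answer, an evaluation query or a proper output.

\begin{lemma}\label{lem:blind}
Under \eqref{eq:hidden}, with probability at least $1-J(M+1)/N$, the real run coincides with the blind run and does not touch $\theta^*_t$ in any coordinate $t$.
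\end{lemma}

\begin{proof}
Let $A_t$ be the event that, in the blind run, an evaluation query or the output touches $\theta^*_t$ in coordinate $t$, or some oracle answer would touch it if $g^*_t$ were enabled. If no $A_t$ occurs, induction over the calls shows that the conclusion holds.

Fix $t$, and consider the run in which only $g^*_t$ is enabled. It agrees with the blind run until the first moment described in $A_t$. Thus $A_t$ is the event that this run touches $\theta^*_t$ in coordinate $t$. By \eqref{eq:hidden}, whatever the value of $\theta^*_t$, the functions $g_{t,1},\dots,g_{t,N}$ are independent with law $\nu$ and independent of everything else that this run uses. So the run is independent of $\theta^*_t$. It touches at most $M+1$ indices in coordinate $t$, and therefore $\P(A_t)\le(M+1)/N$.
\end{proof}

\paragraph{Proof of Part (a).} Let $\nu$ be the uniform law on Boolean functions, and let $g^*_1,\dots,g^*_J$ be independent with law $\nu$. Define
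\[
\psi(v)=\Big(\sum_{t=2}^J2^{t-2}(v_t\oplus v_1)\Big)\bmod q .
\]
This map is unchanged when all bits of $v$ are flipped. For uniform $v$, it takes each value with probability at most $\pi$.

With probability $1-2\eta$, the distribution $\cD$ outputs the dummy example $(0^{n+T},0^T)$, which every $f_\theta$ reproduces. Otherwise it draws $x\in\{0,1\}^n$ and a bit $\sigma$, uniformly and independently, and sets
\[
z_t=g^*_t(x)\oplus\sigma\quad(t\le J),\qquad z_T=\psi(z_1,\dots,z_J).
\]
The generator $f_{\theta^*}$ always has the correct answer, and it reproduces the chain when $\sigma=0$. Hence $\OPT\le\eta$.

Except with probability $(M+1)^2/2^n=o(1)$, the non-dummy training and test prompts are distinct. Condition on any such sequence of prompts. For each of them and each fixed $t$, the map
\[
\big(g^*_1(x),\dots,g^*_J(x),\sigma\big)\mapsto\big(z_1,\dots,z_J,g^*_t(x)\big)
\]
is a bijection of $\{0,1\}^{J+1}$. So \eqref{eq:hidden} holds, and the strings $z_1\cdots z_J$ of the non-dummy examples are independent and uniform.

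In particular, the prediction of the blind run is independent of the test chain. On a non-dummy test prompt, it has the right answer with probability at most $\pi$ and the right chain with probability at most $2^{-J}$. By Lemma~\ref{lem:blind}, the real run differs from it with probability $o(1)$. This proves both bounds on average over the instance, and hence each of them for some fixed instance.

\paragraph{Proof of Part (b).} Take $q=2$ and let $\psi$ be the OR function. Under $\nu$, let the values of a function be independent $\mathrm{Bernoulli}(\eta)$ bits. Let $g^*_1=\dots=g^*_J$ be a single draw from $\nu$. Under $\cD$, the prompt is uniform on $\{0,1\}^n$ and the chain is $0^T$. The examples are independent of all the functions, so \eqref{eq:hidden} holds.

For a fixed prompt, $f_{\theta^*}$ produces a wrong chain with probability $\eta$. If $\theta$ differs from $\theta^*$ in every coordinate, then $f_\theta$ produces a wrong answer with probability $1-(1-\eta)^J$. These events are independent across the $2^n$ prompts. Apply Hoeffding's inequality and a union bound over the $2^{nJ}$ indices. With probability $1-o(1)$, we have $\OPT\le\eta+1/n$, and every such $\theta$ has answer error at least $1-(1-\eta)^J-1/n$. By Lemma~\ref{lem:blind}, a proper learner returns such a $\theta$ with probability $1-o(1)$. Averaging over the instances with $\OPT\le\eta+1/n$ gives one that satisfies the claim. \qed

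\section{Proofs from Section~\ref{sec:tm}}\label{app:tm}

For a prompt $x$ and a token string $v$, define its set of \emph{requirements}
\[
\mathrm{Req}(x,v)=\big\{(\varphi(xv_1\cdots v_{t-1}),\,v_t):1\le t\le|v|\big\}\subseteq\cE\times\Sigma .
\]
The generator $f_\tau$ produces $v$ on $x$ exactly when $\tau(e)=a$ for all $(e,a)\in\mathrm{Req}(x,v)$.

\begin{proof}[Proof of Proposition~\ref{prop:naive}]
(a) Use a single input. With probability $1-2/T$, the chain repeats the token $(2,0,0)$. This is a valid computation with answer $0$, and it consults the entry $(1,\square)$ once. With probability $2/T$, the chain repeats $(1,1,+1)$, and it consults $(1,\square)$ at all $T$ steps. Thus $\OPT\le2/T$. At the entry $(1,\square)$, the second value occurs twice per example in expectation and the first occurs less than once. Every next-token minimizer therefore chooses $(1,1,+1)$ and answers $1$.

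(b) Take a graph with ordered vertices and edges numbered $1,\dots,E$, and set $\St=T=E+2$. We create one example for each vertex $v$. Its input has length $E$, and its $j$-th bit from the right is $1$ exactly when $v$ lies on edge $j$. Let $b_{v,j}=1$ if $v$ is the larger endpoint of edge $j$, and let $b_{v,j}=0$ otherwise. The chain is
\[
z_1=(2,0,-1),\qquad z_{j+1}=(j+2,\,b_{v,j},\,-1)\quad(j\in[E]),\qquad z_{E+2}=(E+2,0,0).
\]
Step $j+1$ reads the bit for edge $j$ in state $j+1$. The only conflicting requirements are those of the two endpoints of edge $j$ at the entry $(j+1,1)$. So one table can reproduce a set of chains if and only if their vertices form an independent set. Minimizing the number of missed chains is thus the minimum vertex cover problem, which is NP-hard to approximate within $1.36$ \citep{dinur05}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tm}]
Two pairs $(u,a)$ and $(u',a')$ with $\varphi(u)=\varphi(u')$ cannot be shattered by the loss class. If $a=a'$, their losses agree, and otherwise their losses cannot both vanish. Hence we may take $d=|\cE|=3\St$. The oracle $\ERM$ is implemented by choosing, for each entry, the value in $\cV$ of largest total weight. Theorem~\ref{thm:main} with $q=2$ gives a predictor $h_{\hat p,\lambda,y_0}$ with the stated error, sample size and runtime.

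It remains to write this predictor as a machine. The votes $\hat p(\cdot\mid u)$ depend only on $\varphi(u)$. Give each entry its plurality value if that value has vote greater than $\lambda$. Give every other entry, including all entries of a new state $\St+1$, the value $(\St+1,y_0,0)$. This machine follows the plurality generator until it meets a winning vote of at most $\lambda$, and from that step on it writes $y_0$. Its output after $T$ steps is $h_{\hat p,\lambda,y_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
\textbf{The relaxation.} Call $U\subseteq\cE\times\Sigma$ a \emph{partial table} if its entries are distinct and its values lie in $\cV$. Let $\mathcal P$ be the polytope of nonnegative vectors $(\mu(U))_{|U|\le k}$ such that $\mu(\emptyset)=1$, $\mu(U)=0$ unless $U$ is a partial table, and
\[
\sum_{a\in\cV}\mu\big(U\cup\{(e,a)\}\big)=\mu(U)
\qquad\text{whenever $|U|<k$ and $e$ does not occur in $U$.}
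\]
It lies in $[0,1]^D$ for some $D\le(27\St^2+1)^k$. For any set $\cE_0$ of at most $k$ entries, these constraints say that $\mu$ defines a probability distribution on $\cV^{\cE_0}$. Under this distribution, any set $U$ of at most $k$ requirements on $\cE_0$ holds with probability $\mu(U)$. Define
\[
s_\mu(x,v)=\min\big\{\mu(U):U\subseteq\mathrm{Req}(x,v),\ |U|\le k\big\}.
\]
A table $\tau$ gives the point $\mu(U)=\ind[\tau\text{ satisfies }U]$ of $\mathcal P$, for which $s_\mu(x,z)=\ind[\CoT{f_\tau}(x)=z]$. Hence $\min_\mu\E_\cD[1-s_\mu]\le\OPT$.

\textbf{Training.} Let $\mu$ maximize the empirical mean of $s_\mu$ over $\mathcal P$. This is a linear program, with one additional variable and at most $D$ additional constraints per example. The function $s_\mu(x,z)$ is $1$-Lipschitz in $\mu$ for the sup norm. With $\gamma=\eps/12$, the polytope has a $\gamma$-net of size at most $(1+1/\gamma)^D$ in that norm. By Hoeffding's inequality and a union bound, $O(\gamma^{-2}(D\log(1/\gamma)+\log(1/\delta)))$ examples estimate the means of all $s_\mu$ to within $3\gamma$, with probability at least $1-\delta$. On this event,
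\begin{equation}\label{eq:sa}
\E_\cD[1-s_\mu]\le\OPT+\eps/2 .
\end{equation}

\textbf{Distinct strings have exclusive scores.} Fix $x$ and distinct strings $v^1,\dots,v^j$ of equal length, with $j\le k+1$. We claim that
\begin{equation}\label{eq:excl}
\sum_{i=1}^js_\mu(x,v^i)\le1 .
\end{equation}
The prefix tree of these strings has at most $j-1\le k$ branching nodes. Let $\cE_0$ be the set of entries consulted at those nodes. Let $U_i$ consist of the requirements of $v^i$ at the branching nodes on its path. Any two strings require different values of the entry consulted where they separate. So the events ``$U_i$ holds'' are disjoint in the distribution on $\cV^{\cE_0}$, and $\sum_is_\mu(x,v^i)\le\sum_i\mu(U_i)\le1$.

\textbf{Prediction.} Call $v$ \emph{heavy} if $s_\mu(x,v)>1/(k+1)$. By \eqref{eq:excl}, there are at most $k$ heavy strings of each length. Prefixes of heavy strings are heavy, so a beam search of width $k$ finds all heavy chains of length $T$. Output each heavy chain $z$ with probability
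\[
\frac{(k+1)s_\mu(x,z)-1}{k},
\]
and output an arbitrary chain with the remaining probability. If there are $j\ge1$ heavy chains, then by \eqref{eq:excl} these probabilities sum to at most $(k+1-j)/k\le1$.

For a heavy chain $z$, the output differs from $z$ with probability at most $(1+1/k)(1-s_\mu(x,z))$. For any other chain this expression is at least $1$, so the same bound holds. Taking expectations and using \eqref{eq:sa} bounds the chain error by $(1+1/k)\OPT+\eps$.
\end{proof}

\end{document}
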